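# Kernel density estimation in adaptive tracking: exact rates and a sharp moment threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the recursive kernel estimator of the noise density of a $d$-dimensional ARMAX model under extended least-squares adaptive tracking. The model is causal and passive, its high frequency gain is known, and the density is Lipschitz. For the bandwidth $n^{-\alpha}$ with $0<\alpha<1/d$, we prove an exact law of the iterated logarithm, an exact uniform law of the logarithm and a central limit theorem for the centered estimator, provided that the noise has a moment of order $a>2/(1+\alpha d)$. The variance may thus be infinite, whereas the earlier iterated logarithm bound and central limit theorem required $a>2/(\alpha d)$. An example shows that our threshold cannot be lowered. We also obtain a Bickel–Rosenblatt test, valid for all these bandwidths when the variance is finite.**

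## I. INTRODUCTION

The self-tuning regulator of Åström and Wittenmark [2] has a well developed parametric theory, see [7], [8], [15] and, recently, [17]. These convergence results assume noise moments of order larger than two. Much less is known about estimating the law of the noise in closed loop. We ask how heavy its tails may be if a kernel estimator is to behave as though the noise were observed.

Let $R$ be the shift-back operator. We deal with the ARMAX model
$$A(R)X_n=B(R)U_n+C(R)\varepsilon_n, \tag{1}$$
with output $X_n$, input $U_n$ and noise $\varepsilon_n$ in $\mathbb R^d$, where $p,r\ge0$, $q\ge1$ and
$$A(R)=I_d-\sum_{i=1}^pA_iR^i,\qquad B(R)=R+\sum_{j=2}^qB_jR^j,\qquad C(R)=I_d+\sum_{k=1}^rC_kR^k.$$
With $\theta^t=(A_1,\dots,A_p,B_2,\dots,B_q,C_1,\dots,C_r)$, the model reads $X_{n+1}=\theta^t\Psi_n+U_n+\varepsilon_{n+1}$ for $n\ge0$, where
$$\Psi_n^t=(X_n^t,\dots,X_{n-p+1}^t,U_{n-1}^t,\dots,U_{n-q+1}^t,\varepsilon_n^t,\dots,\varepsilon_{n-r+1}^t)$$
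has dimension $m\ge1$. Let $\Phi_n$ be the same vector with each $\varepsilon_i$ replaced by a residual $\widehat\varepsilon_i$. The extended least-squares (ELS) algorithm and the tracking control are
$$\widehat\theta_{n+1}=\widehat\theta_n+S_n^{-1}\Phi_n(X_{n+1}-U_n-\widehat\theta_n^{\,t}\Phi_n)^t,\qquad \widehat\varepsilon_{n+1}=X_{n+1}-U_n-\widehat\theta_{n+1}^{\,t}\Phi_n, \tag{2}$$
$$U_n=x_{n+1}^*-\widehat\theta_n^{\,t}\Phi_n. \tag{3}$$
Here $S_n=S+\sum_{i=0}^n\Phi_i\Phi_i^t$, the matrix $S=S_{-1}$ is deterministic and positive definite, and $(x_n^*)$ is a bounded reference trajectory. The tracking error satisfies
$$Y_{n+1}:=X_{n+1}-x_{n+1}^*=\pi_n+\varepsilon_{n+1},\qquad \pi_n=\theta^t\Psi_n-\widehat\theta_n^{\,t}\Phi_n. \tag{4}$$

We work with a filtration $(\mathcal F_n)$ such that the initial values are $\mathcal F_0$-measurable and $(x_n^*)$ is predictable. For $n\ge1$, the noise $\varepsilon_n$ is $\mathcal F_n$-measurable, independent of $\mathcal F_{n-1}$, and has an unknown density $f$. Writing $K_h(y)=h^{-d}K(y/h)$, the recursive kernel density estimator is
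$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{h_i}(Y_i-x). \tag{5}$$

This estimator was studied by Bercu and Portier [3], [4], whose results are, to our knowledge, still the best available in adaptive tracking. Take $h_n=n^{-\alpha}$ with $0<\alpha<1/d$, and a moment of order $a>2$. Besides strong consistency, they obtain an iterated logarithm upper bound and a central limit theorem (CLT) when $\alpha>\max(1/(d+2),2/(ad))$. For Lipschitz kernels, they obtain the uniform rate $O(n^{-\alpha})+o(n^{\beta-1})$ for $\beta>(1+\max(2/a,\alpha d))/2$. As $a$ decreases to $2$, the range of $\alpha$ shrinks to nothing and the rate degenerates.

Residual-based estimators in uncontrolled autoregressions are treated in [12], [14]. For independent data, laws of the iterated logarithm (LIL) for recursive estimators are in [9], [18], [22], and the exact uniform rate of the nonrecursive estimator is in [6].

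We replace the condition $a>2/(\alpha d)$ by $a>2/(1+\alpha d)$, show that this threshold is sharp, and identify the exact almost sure constants. Two facts make this possible. First, the ELS tracker grows at most polynomially in the energy of the noise, whatever the noise sequence. This allows us to control the truncated errors $\min(1,\|\pi_n\|)$ without a second moment. Second, the tracking errors coincide most of the time with an independent sample from $f$, which is in general different from the noise.

## II. ON THE KERNEL AND THE BANDWIDTH

The kernel $K$ is a bounded probability density vanishing outside the ball of radius $s$, and $\tau^2=\int K^2$. For the uniform statements of Theorem 1, and only there, we also require
$$\int_{\mathbb R^d}\omega_\eta(t)\,dt=O(\eta)\ \text{ as }\eta\to0,\qquad \omega_\eta(t)=\sup_{\|u\|<\eta}|K(t+u)-K(t)|. \tag{6}$$
This holds for Lipschitz kernels, and also for the uniform and truncated Gaussian kernels.

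The bandwidth $(h_n)$ is nonincreasing, with $h_n\to0$ and $nh_n^d\to\infty$. We set
$$H_n=\sum_{i=1}^nh_i^{-d},\qquad \ell_n=\frac{h_n^dH_n}{n}\in\,]0,1].$$
If $(h_n)$ is regularly varying with index $-\alpha$, then $\ell_n\to1/(1+\alpha d)$. The natural centering of $\widehat f_n$ is
$$f_h(x)=\int K(t)f(x+ht)\,dt,\qquad \overline f_n=\frac1n\sum_{i=1}^nf_{h_i}.$$

## III. MAIN RESULTS

Our assumptions are as follows.

**Causality [A1].** *$\det(z^{-1}B(z))\ne0$ whenever $|z|\le1$.*

**Passivity [A2].** *Whenever $|z|=1$, $C(z)$ is invertible and the Hermitian part of $C^{-1}(z)$ is larger than $\frac12I_d$.*

**Density [A3].** *The function $f$ is Lipschitz.*

**Moment [A4].** *The noise is centered and $\mathbb E\|\varepsilon_1\|^a<\infty$ for some $a\in\,]1,2]$.*

By [A3], $f$ is bounded and tends to zero at infinity. The effect of adaptation is measured by
$$\rho_n=n^{1/a-1}(\log n)^{3/2}.$$
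It is negligible when
$$nh_n^d\rho_n^2\longrightarrow0. \tag{7}$$
For $h_n=n^{-\alpha}$, condition (7) is equivalent to $a>2/(1+\alpha d)$.

**Theorem 1.** *Assume [A1] to [A4].*

*(i) If (6) holds and $nh_n^d/\log n\to\infty$, then*
$$\|\widehat f_n-f\|_\infty=O\Bigg(\frac1n\sum_{i=1}^nh_i+\sqrt{\frac{\log n}{nh_n^d}}+\rho_n\Bigg)\quad\text{a.s.}$$
*Without (6), the same bound holds at each fixed point.*

*(ii) If (7) holds, $nh_n^d/(\log n)^2\to\infty$ and $\liminf\ell_n>0$, then for each $x$ with $f(x)>0$ and each choice of sign,*
$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{nh_n^d}{2\ell_n\log\log n}}\,\big(\widehat f_n(x)-\overline f_n(x)\big)=\tau\sqrt{f(x)}\quad\text{a.s.}$$

*(iii) If (6) and (7) hold and $(h_n)$ is regularly varying with index $-\alpha$, where $0<\alpha<1/d$, then*
$$\lim_{n\to\infty}\sqrt{\frac{nh_n^d}{2\log n}}\;\|\widehat f_n-\overline f_n\|_\infty=\tau\sqrt{\frac{\alpha d\,\|f\|_\infty}{1+\alpha d}}\quad\text{a.s.}$$

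*Remark 1:* We have $\|\overline f_n-f\|_\infty=O(n^{-1}\sum_{i\le n}h_i)$. For $h_n=n^{-\alpha}$, one may therefore replace $\overline f_n$ by $f$ in (ii) and (iii) when $\alpha\ge1/(d+2)$, and in Theorem 2 below when $\alpha>1/(d+2)$.

The hypotheses of the LIL bound in [3, Theorem 1] imply those of (ii) with $a=2$, and they make the bias negligible. Indeed, $\sum_{i\le n}h_i=O(nh_n)$ gives $\liminf\ell_n>0$ by Jensen's inequality, and $n^bh_n^d=o(\log\log n)$ with $b>0$ gives (7). Part (ii) also shows that the constant $\tau^2\|f\|_\infty$ printed there should stand under a square root.

*Remark 2:* With $h_n\sim(\log n/n)^{1/(d+2)}$, part (i) gives the rate $(\log n/n)^{1/(d+2)}$ as soon as $a>(d+2)/(d+1)$. This is the minimax rate for a directly observed sample [20]. The bound of [3] approaches this exponent only if $a\ge2(d+2)/d$. In dimension one, the moment threshold drops from $6$ to $3/2$.

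The CLT holds under the same moment condition.

**Theorem 2.** *Assume [A1] to [A4], (7), and $\ell_n\to\ell_h>0$. For distinct points $x_1,\dots,x_N$,*
$$\sqrt{nh_n^d}\,\big(\widehat f_n(x_j)-\overline f_n(x_j)\big)_{1\le j\le N}\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\tau^2\ell_h\operatorname{diag}(f(x_1),\dots,f(x_N))\big).$$

Both theorems rest on a strong approximation.

**Theorem 3.** *Assume [A1] to [A4]. On an extension of the probability space, there are independent random vectors $(\xi_n)$ with density $f$, depending neither on the kernel nor on the bandwidth, such that $\widetilde f_n(x)=n^{-1}\sum_{i\le n}K_{h_i}(\xi_i-x)$ satisfies*
$$\|\widehat f_n-\widetilde f_n\|_\infty=O\Big(\rho_n+\frac{\log n}{nh_n^d}\Big)\quad\text{a.s.}$$
*At a fixed point, the difference is $O_{\mathbb P}(\rho_n+1/(nh_n^d))$.*

*Remark 3:* Approximating a kernel estimator by one built on independent data is an idea used by Neumann [19] for weakly dependent sequences. Our construction is a step-by-step use of the classical maximal coupling [16].

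*Remark 4:* Algorithm (2) is the standard ELS algorithm of [8], [15]. In [3], the residual is printed with $\widehat\theta_n$ in place of $\widehat\theta_{n+1}$. The two versions coincide when $r=0$. For $r\ge1$, our closed-loop estimates concern (2) only. However, the proofs of Theorems 1 to 3 use the controller only through (4), the polynomial growth of the adapted sequence $(\pi_n)$, and the bound $\sum_{i<n}\min(1,\|\pi_i\|)=O(n\rho_n)$. They therefore apply, with $\rho_n=n^{(b-1)/2}$, to any variant for which $\sum_{i<n}\|\pi_i\|^2=O(n^b)$ a.s. with $b<1$.

## IV. APPLICATION TO A GOODNESS-OF-FIT TEST

Let $f_0$ be a Lipschitz density, and consider the hypothesis $\mathcal H_0: f=f_0$. Bickel and Rosenblatt [5] test it through an integrated squared deviation, and their test was carried over to uncontrolled autoregressions in [14]. Bercu and Portier [3] regarded an extension to adaptive tracking as apparently impossible, and used finitely many design points instead. The coupling makes this extension possible.

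Fix a cube $D$ with $\int_Df_0^2>0$. As in [5], we use the nonrecursive estimator, and define
$$I_n=\int_D\Big(\frac1n\sum_{i=1}^nK_{h_n}(Y_i-x)-\int K(t)f_0(x+h_nt)\,dt\Big)^2dx,$$
$$\mu_n=\int_D\!\int K^2(t)f_0(x+h_nt)\,dt\,dx,\qquad \sigma^2=2\int_Df_0^2\int\Big(\int K(t)K(t+u)\,dt\Big)^2du.$$

**Theorem 4.** *Assume [A1] to [A4] and*
$$\rho_n^2\,(nh_n^{d/2}+h_n^{-d})\longrightarrow0. \tag{8}$$
*Under $\mathcal H_0$,*
$$T_n:=h_n^{-d/2}(nh_n^dI_n-\mu_n)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma^2).$$
*If $f$ and $f_0$ differ somewhere on $D$, then $T_n\to+\infty$ in probability.*

*Remark 5:* For $h_n=n^{-\alpha}$, condition (8) reads $a>\max(4/(2+\alpha d),\,2/(2-\alpha d))$. With a finite variance, it holds for every $\alpha\in\,]0,1/d[$. Rejecting $\mathcal H_0$ when $T_n/\sigma$ exceeds a standard normal quantile then gives the prescribed asymptotic level. The test is consistent against all alternatives satisfying our assumptions that differ from $f_0$ on $D$.

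## V. ON THE MOMENT THRESHOLD

Below the threshold, the cost of adaptation dominates. Consider the model
$$X_{n+1}=U_n+B_2U_{n-1}+\varepsilon_{n+1}, \tag{9}$$
where the true value $B_2=0$ is unknown to the controller. Take $S=I_d$, $\widehat\theta_0=0$ and $U_{-1}=0$, and let $(x_n^*)$ cycle through the canonical basis of $\mathbb R^d$. Let the noise be isotropic stable, with characteristic function $\exp(-\|t\|^\gamma)$ and $1<\gamma<2$. Its density is positive, with bounded derivatives of all orders. Thus [A1] to [A3] hold, and so does [A4] for every $a\in\,]1,\gamma[$.

**Theorem 5.** *In this model, let $h_n=n^{-\alpha}$ with $0<\alpha<1/d$, and suppose that $\gamma<2/(1+\alpha d)$. For every $x$,*
$$n^{1-1/\gamma}\big(\widehat f_n(x)-\overline f_n(x)\big)\xrightarrow{\ \mathcal L\ }\Gamma(1+\gamma)^{1/\gamma}\,\langle\nabla f(x),\varepsilon_1\rangle,$$
*where $\Gamma$ is Euler's function.*

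*Remark 6:* If $\nabla f(x)\ne0$, the limit has no atom. Since $1-1/\gamma<(1-\alpha d)/2$, the quantity $\sqrt{nh_n^d/\log n}\,|\widehat f_n(x)-\overline f_n(x)|$ tends to infinity in probability, hence a.s. along a subsequence. Given $1<a<2/(1+\alpha d)$, one can choose $\gamma$ between these last two numbers. Then [A1] to [A4] hold, while the conclusions of Theorem 1 (ii), (iii) and Theorem 2 all fail.

## VI. CONCLUSION

For the bandwidth $n^{-\alpha}$, the recursive estimator obeys the exact limit laws of the independent case when the noise has a moment of order larger than $2/(1+\alpha d)$. No smaller threshold is valid over the class of models considered. We have not settled the boundary case $a=2/(1+\alpha d)$, and we do not claim that the logarithmic factor in $\rho_n$ or condition (8) is optimal.

## APPENDIX A. THE CLOSED-LOOP SYSTEM

The letter $c$ denotes a positive constant that may change from line to line. In this appendix it may depend on the initial values and on $\sup_n\|x_n^*\|$. Set
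$$\widetilde\theta_n=\theta-\widehat\theta_n,\qquad V_n=\operatorname{tr}(\widetilde\theta_n^{\,t}S_{n-1}\widetilde\theta_n),\qquad g_n=\Phi_n^tS_n^{-1}\Phi_n\in[0,1[,$$
$$e_n=\widehat\varepsilon_n-\varepsilon_n,\qquad E_n=\sum_{i=1}^n\|e_i\|^2,\qquad Q_n=1+\sum_{i=1}^n\|\varepsilon_i\|^2.$$
Put also $z_n=\widetilde\theta_n^{\,t}\Phi_n$ and $v_n=-\sum_{k=1}^rC_ke_{n+1-k}$. From (2) to (4),
$$Y_{n+1}=z_n+v_n+\varepsilon_{n+1},\qquad \widehat\varepsilon_{n+1}=(1-g_n)Y_{n+1},\qquad e_{n+1}=(1-g_n)\pi_n-g_n\varepsilon_{n+1}. \tag{10}$$

We start with the usual energy inequality for ELS, see [8], [15]. Since $\widetilde\theta_{n+1}=\widetilde\theta_n-S_n^{-1}\Phi_nY_{n+1}^t$,
$$\begin{aligned}V_{n+1}-V_n&=\|z_n\|^2-2\langle z_n,Y_{n+1}\rangle+g_n\|Y_{n+1}\|^2\\&=\|v_n+\varepsilon_{n+1}\|^2-(1-g_n)\|Y_{n+1}\|^2\\&\le\|v_n+\varepsilon_{n+1}\|^2-\|e_{n+1}+\varepsilon_{n+1}\|^2.\end{aligned}$$
On the unit circle, [A2] gives $I_d-(I_d-C)^*(I_d-C)=C^*(C^{-1}+(C^{-1})^*-I_d)C>0$. Hence $\kappa=\max_{|z|=1}\|C(z)-I_d\|<1$, and Parseval's identity yields $\sum_{i<n}\|v_i\|^2\le\kappa^2E_n+c$. Summing, we get
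$$V_n+(1-\kappa^2)E_n\le c+2\sum_{i<n}\langle v_i-e_{i+1},\varepsilon_{i+1}\rangle. \tag{11}$$
By the Cauchy–Schwarz inequality, the right-hand side is at most $c\sqrt{(1+E_n)Q_n}$. Therefore
$$V_n+E_n+\|v_n\|^2\le cQ_n. \tag{12}$$

The next lemma is deterministic. Its proof counts the times at which the state can grow, in the spirit of the analysis of linear quadratic control in [1].

**Lemma 1.** *Under [A1] and [A2], for every noise sequence, $\|\Phi_N\|+\|Y_N\|\le cQ_N^{4+12m}$ for all $N\ge1$.*

*Proof.* By [A1], there is $\lambda\in\,]0,1[$ such that
$$\|U_{n-1}\|\le c+c\sum_{i=1}^n\lambda^{n-i}(\|X_i\|+\|\varepsilon_i\|).$$
Let $y_n=\sum_{i=1}^n\lambda^{n-i}\|Y_i\|$, with $y_0=0$. As $\|X_i\|\le c+\|Y_i\|$ and $\|\widehat\varepsilon_i\|\le\|Y_i\|$, we obtain $\|\Phi_n\|\le c(\sqrt{Q_n}+y_n)$. Write $|u|_n^2=u^tS_{n-1}^{-1}u$, so that $\|z_n\|\le\sqrt{V_n}\,|\Phi_n|_n$.

Fix $N$ and let $\Lambda=c_0\sqrt{Q_N}$. By (10) and (12), we can choose $c_0$ independently of $N$ so that
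$$\Lambda^2>25m,\qquad \Lambda\ge\frac2{1-\lambda},\qquad S\ge\Lambda^{-2}I_m,$$
$$\|\Phi_n\|\le\Lambda(1+y_n)\quad(n\le N),\qquad y_{n+1}\le\lambda y_n+\Lambda+\Lambda|\Phi_n|_n\quad(n<N).$$
Since $|\Phi_n|_n\le\Lambda\|\Phi_n\|$, it follows that
$$y_{n+1}\le\Lambda^4\max(1,y_n)\qquad(n<N). \tag{13}$$

Call $n<N$ *critical* if $y_{n+1}>y_n\ge\Lambda^3$. At such a time, $\Lambda|\Phi_n|_n\ge(1-\lambda)y_n-\Lambda\ge y_n/\Lambda$. The vector $u_n=\Lambda^3\Phi_n/y_n$ then satisfies
$$|u_n|_n\ge\Lambda,\qquad\|u_n\|\le2\Lambda^4,\qquad u_nu_n^t\le\Phi_n\Phi_n^t.$$
Suppose that there are $6m$ critical times $n_1<\dots<n_{6m}$, and put $P_j=\Lambda^{-2}I_m+\sum_{l\le j}u_{n_l}u_{n_l}^t$. Since $P_{j-1}\le S_{n_j-1}$,
$$\frac{\det P_j}{\det P_{j-1}}=1+u_{n_j}^tP_{j-1}^{-1}u_{n_j}\ge\Lambda^2.$$
Consequently $\Lambda^{12m}\le\det P_{6m}/\det P_0\le(1+24m\Lambda^{10})^m$, which contradicts $\Lambda^2>25m$.

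There are thus fewer than $6m$ critical times. By (13), the quantity $\max(\Lambda^7,y_0,\dots,y_n)$ can increase at the next step only if $n$ is critical, and then by a factor at most $\Lambda^4$. Hence $y_N\le\Lambda^{7+24m}$, and the lemma follows. ∎

Under [A4], $\|\varepsilon_n\|=o(n)$ a.s., so $Q_n=O(n^3)$. There is therefore a deterministic $\nu\ge1$ such that, a.s. for large $n$,
$$\max_{1\le i\le n}\big(\|\Phi_i\|+\|Y_i\|+\|\pi_{i-1}\|\big)\le n^\nu. \tag{14}$$
Since $1-g_i=\det S_{i-1}/\det S_i$, we deduce that
$$\sum_{i<n}g_i\le\log\frac{\det S_{n-1}}{\det S}=O(\log n)\quad\text{a.s.} \tag{15}$$

We also need a martingale estimate. For an adapted sequence $(w_i)$ in $\mathbb R^d$ and $W_n=2+\sum_{i<n}\|w_i\|^2$, we have a.s.
$$\Big(\sum_{i<n}\langle w_i,\varepsilon_{i+1}\rangle\Big)^2+\sum_{i<n}\|w_i\|^2\|\varepsilon_{i+1}\|^2=O\big(n^{2/a-1}W_n\log^2(nW_n)\big). \tag{16}$$
To see this, let $s_n=2+\sum_{i<n}\|w_i\|^a$ and $t_n=s_n^{1/a}\log s_n$. Since $a>1$, the series $\sum\|w_i\|^a/t_{i+1}^a$ converges. By Chow's theorem [11, Theorem 2.17], a series of martingale differences converges a.s. where the sum of its conditional moments of order $a\in[1,2]$ is finite. So $\sum\langle w_i,\varepsilon_{i+1}\rangle/t_{i+1}$ converges. The positive series $\sum\|w_i\|^a\|\varepsilon_{i+1}\|^a/t_{i+1}^a$ converges too, because its compensator does. Abel summation and the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^a}$ show that the left-hand side of (16) is $O(t_n^2)$. Finally, $s_n^{2/a}=O(n^{2/a-1}W_n)$ by Hölder's inequality.

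**Lemma 2.** *Let $\delta_i=\min(1,\|\pi_{i-1}\|)$ and $\Delta_n=\sum_{i=1}^n\delta_i$. Under [A1], [A2] and [A4], a.s.,*
$$V_n+\sum_{i=1}^n\delta_i^2=O(n\rho_n^2),\qquad\Delta_n=O(n\rho_n).$$

*Proof.* Let $G_n=\sum_{i<n}g_i\|\varepsilon_{i+1}\|^2$. By (15), and (16) with $\|w_i\|^2=g_i$, we have $G_n=O(n^{2/a-1}\log^3n)=O(n\rho_n^2)$. By (10),
$$\sum_{i<n}(1-g_i)^2\|\pi_i\|^2\le2E_n+2G_n. \tag{17}$$
Now take $w_i=v_i-(1-g_i)\pi_i$, which is $\mathcal F_i$-measurable. Then $W_n=O(1+E_n+G_n)$, which grows at most polynomially by (12). The sum in (11) equals $\sum_{i<n}\langle w_i,\varepsilon_{i+1}\rangle+G_n$, so (16) gives
$$V_n+(1-\kappa^2)E_n=O\Big(n\rho_n^2+\sqrt{n\rho_n^2(1+E_n+G_n)}\Big).$$
Hence $V_n+E_n=O(n\rho_n^2)$. By (15), only $O(\log n)$ indices $i<n$ have $g_i>1/2$, and (17) controls the others. This bounds $\sum\delta_i^2$. The bound on $\Delta_n$ follows from the Cauchy–Schwarz inequality. ∎

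## APPENDIX B. PROOF OF THEOREM 3

From now on, the constants $c$ are deterministic. Enlarge the space with independent uniform variables, used for randomization at each step, and let $(\mathcal G_n)$ be the enlarged filtration. Given $\mathcal G_{n-1}$, the vector $Y_n$ has density $\varphi_n=f(\cdot-\pi_{n-1})$.

With probability $\min(1,f(Y_n)/\varphi_n(Y_n))$, put $\xi_n=Y_n$. Otherwise, draw $\xi_n$ from the density proportional to $(f-\varphi_n)^+$. The conditional density of $\xi_n$ given $\mathcal G_{n-1}$ is $\min(f,\varphi_n)+(f-\varphi_n)^+=f$. Hence the $\xi_n$ are independent with density $f$.

On the event $J_n=\{\xi_n\ne Y_n\}$, the vectors $Y_n$ and $\xi_n$ have conditional subdensities $(\varphi_n-f)^+$ and $(f-\varphi_n)^+$. Since $f$ is bounded and Lipschitz, for every measurable $\psi\ge0$,
$$\mathbb E\big[\mathbb I_{J_n}(\psi(Y_n)+\psi(\xi_n))\,\big|\,\mathcal G_{n-1}\big]=\int\psi\,|\varphi_n-f|\le c\,\delta_n\int\psi. \tag{18}$$

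If $(\zeta_i)$ is adapted with values in $[0,2]$, then $e^{\zeta_i}\le1+4\zeta_i$. Thus $\exp\sum_{i\le n}(\zeta_i-4\mathbb E[\zeta_i|\mathcal G_{i-1}])$ is a supermartingale, and
$$\mathbb P\Big(\sum_{i\le n}\zeta_i\ge4\sum_{i\le n}\mathbb E[\zeta_i|\mathcal G_{i-1}]+t\Big)\le e^{-t}. \tag{19}$$

Let $\mathcal X_n$ be a deterministic set of polynomial cardinality such that each point of the ball of radius $2n^\nu$ lies at distance less than $n^{-2}$ from $\mathcal X_n$. Note that $h_n\ge1/n$ for large $n$. For $x'\in\mathbb R^d$, define
$$N_n(x')=\sum_{i\le n}\Big(\frac{h_n}{h_i}\Big)^d\,\mathbb I_{J_i}\big(\mathbb I_{\|Y_i-x'\|\le(s+1)h_i}+\mathbb I_{\|\xi_i-x'\|\le(s+1)h_i}\big).$$
Whenever $\|x-x'\|\le h_n$,
$$|\widehat f_n(x)-\widetilde f_n(x)|\le\frac{\|K\|_\infty}{nh_n^d}\,N_n(x').$$
By (18) and (19), $\mathbb P(N_n(x')\ge ch_n^d\Delta_n+t)\le e^{-t}$. Together with Lemma 2, this proves the pointwise statement.

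Taking for $t$ a large multiple of $\log n$, the Borel–Cantelli lemma gives $\max_{\mathcal X_n}N_n=O(h_n^d\Delta_n+\log n)$ a.s. Outside the ball of radius $2n^\nu$, both estimators vanish for large $n$, by (14) and since $\|\xi_n\|=o(n)$ a.s. Lemma 2 completes the proof. ∎

## APPENDIX C. PROOFS OF THEOREMS 1 AND 2

By Theorem 3, it suffices to prove these theorems for $\widetilde f_n$. The arguments for independent data are of a classical kind, see [6], [9]. We give them in order to cover our assumptions.

The variable $Z_n(x)=n(\widetilde f_n(x)-\overline f_n(x))$ is a partial sum of independent centered terms bounded by $ch_n^{-d}$. Uniformly in $x$,
$$\operatorname{Var}K_{h_i}(\xi_i-x)=h_i^{-d}\big(\tau^2f(x)+O(h_i)\big),\qquad \operatorname{Var}Z_n(x)=H_n\big(\tau^2f(x)+o(1)\big). \tag{20}$$

**Pointwise statements.** If $\liminf\ell_n>0$, then $H_n$ has the order of $nh_n^{-d}$, and $\log\log H_n\sim\log\log n$. In (ii), we have $h_n^{-d}=o(\sqrt{H_n/\log\log H_n})$, so Kolmogorov's LIL applies to $\pm Z_n(x)$ and gives the result.

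In Theorem 2, $h_n^{-d}=o(\sqrt{H_n})$, which implies Lindeberg's condition. For distinct points, the kernels have disjoint supports when $i$ is large. The covariances are therefore $O(n)=o(H_n)$, and the multivariate CLT follows.

**Discretization.** Put $Z_n^*(x)=\max_{k\le n}|Z_k(x)|$. If $\|x-x'\|<n^{-2}$, then for $i\le n$,
$$|K_{h_i}(y-x)-K_{h_i}(y-x')|\le h_i^{-d}\,\omega_{1/n}\big((y-x')/h_i\big).$$
At $y=\xi_i$, the right-hand side is at most $ch_n^{-d}$ and has mean $O(1/n)$ by (6). By (19) and the Borel–Cantelli lemma, its sum over $i\le n$ is a.s. $O(h_n^{-d}\log n)$, uniformly in $x'\in\mathcal X_n$.

For $\|x\|>2n^\nu$ and $n$ large, all the terms $K_{h_i}(\xi_i-x)$ with $i\le n$ vanish. Their means add up to at most $cnh_n^{-d}\,\mathbb P(\|\xi_1\|>n)=O(h_n^{-d})$. Thus
$$\sup_xZ_n^*(x)\le\max_{x\in\mathcal X_n}Z_n^*(x)+O(h_n^{-d}\log n)\quad\text{a.s.} \tag{21}$$

We shall use the maximal Bernstein inequality: the partial sums $\Sigma_k$ of $n$ independent centered variables, bounded by $b$ and with total variance at most $v$, satisfy
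$$\mathbb P\Big(\max_{k\le n}|\Sigma_k|\ge\sqrt{2vt}+2bt\Big)\le2e^{-t}. \tag{22}$$
With $t=c\log n$, relations (20) to (22) give $\|Z_n\|_\infty=O(\sqrt{nh_n^{-d}\log n})$ a.s. At a fixed point, (21) is not needed. This proves (i).

**Upper bound in (iii).** Let $b_n^2=2\alpha d\,\tau^2\|f\|_\infty H_n\log n$. We must prove that $\|Z_n\|_\infty/b_n\to1$ a.s. Observe that $h_n^{-d}\log n=o(b_n)$.

Fix $\eta\in\,]0,1[$ and a ball $\mathcal B$ outside which $f\le\eta$. By (20) and (22), a.s. for large $n$, we have $Z_n^*\le c\sqrt\eta\,b_n$ on $\mathcal X_n\setminus\mathcal B$, with $c$ independent of $\eta$.

Next, choose a set $\mathcal Y_n$ of $n^{\alpha d+o(1)}$ points such that each $x\in\mathcal B$ is at distance less than $h_n/\log n$ from some $y(x)\in\mathcal Y_n$. By (6), the variance of $Z_n(x)-Z_n(y(x))$ is $O(H_n/\log n)$. So (22) with $t=c\log n$ gives, a.s.,
$$\max_{x\in\mathcal X_n\cap\mathcal B}\ \max_{k\le n}|Z_k(x)-Z_k(y(x))|=O\big(\sqrt{H_n}+h_n^{-d}\log n\big)=o(b_n).$$
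On $\mathcal Y_n$, apply (22) with $v=(1+\eta)\tau^2\|f\|_\infty H_n$ and $t=(1+\eta)\alpha d\log n$. For large $n$,
$$\mathbb P\Big(\max_{\mathcal Y_n}Z_n^*>(1+2\eta)b_n\Big)\le n^{-\eta\alpha d+o(1)}.$$
This is summable along $n_j=\lfloor(1+\eta)^j\rfloor$, and $b_{n_j}/b_{n_{j-1}}\to(1+\eta)^{(1+\alpha d)/2}$. Using (21) and letting $\eta\to0$, we obtain $\limsup\|Z_n\|_\infty/b_n\le1$ a.s.

**Lower bound in (iii).** Let $k=\lfloor n/\log n\rfloor$. Then $H_k=o(H_n)$, and $\|Z_k\|_\infty=o(b_n)$ a.s. by the upper bound. In a fixed ball where $f\ge(1-\eta)\|f\|_\infty$, choose $n^{\alpha d+o(1)}$ points $x_j$ at mutual distances larger than $2sh_k$. Put $\Theta_j=Z_n(x_j)-Z_k(x_j)$.

For each $i>k$, at most one coordinate of the nonnegative vector $(K_{h_i}(\xi_i-x_j))_j$ is nonzero. This vector is negatively associated: two increasing functions of disjoint sets of coordinates, normalized to vanish at the origin, are nonnegative and have product zero. Negative association is preserved under independent unions and under increasing functions of disjoint sets of coordinates [13]. Hence, for all $u$,
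$$\mathbb P\Big(\max_j\Theta_j\le u\Big)\le\prod_j\mathbb P(\Theta_j\le u).$$

By (20), $\sigma_j^2=\operatorname{Var}\Theta_j\ge(1-\eta)^2\tau^2\|f\|_\infty H_n$ for large $n$. Kolmogorov's exponential lower bound [21, Theorem 5.2.2] states that $\mathbb P(\Theta_j>t\sigma_j)\ge e^{-(1+\eta)t^2/2}$, provided that $t$ is large enough and $tb/\sigma_j$ is small enough, where $b=ch_n^{-d}$ bounds the summands. Taking $t=(1-\eta)\sqrt{2\alpha d\log n}$, we find $\mathbb P(\Theta_j>(1-\eta)^2b_n)\ge n^{-(1-\eta)\alpha d}$. Therefore
$$\mathbb P\Big(\max_j\Theta_j\le(1-\eta)^2b_n\Big)\le\exp\big(-n^{\eta\alpha d+o(1)}\big).$$
This is summable, so $\liminf\|Z_n\|_\infty/b_n\ge1$ a.s. ∎

## APPENDIX D. PROOF OF THEOREM 4

Write $h=h_n$, and suppose first that $f=f_0$. Norms and inner products of functions are those of $L^2(D)$. Let $\widetilde I_n$ be the statistic computed from $(\xi_i)$.

**Reduction to independent data.** Define
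$$\mathsf a_i=K_h(\xi_i-\cdot)-f_h,\qquad \mathsf d_i=K_h(Y_i-\cdot)-K_h(\xi_i-\cdot),$$
$$\mathsf b_i=\mathbb E[\mathsf d_i|\mathcal G_{i-1}]=f_h(\cdot-\pi_{i-1})-f_h,\qquad \mathsf c_i=\mathsf d_i-\mathsf b_i.$$
Let $\mathsf A_k,\mathsf B_k,\mathsf C_k$ be the partial sums of $\mathsf a_i,\mathsf b_i,\mathsf c_i$. Then
$$n^2(I_n-\widetilde I_n)=\|\mathsf B_n+\mathsf C_n\|^2+2\langle\mathsf A_n,\mathsf C_n\rangle+2\langle\mathsf A_n,\mathsf B_n\rangle.$$
Put $M=Ln\rho_n$. By Lemma 2, the probability that $\Delta_n>M$ is arbitrarily small for large $L$, uniformly in $n\ge2$. We may therefore multiply $\mathsf b_i,\mathsf c_i,\mathsf d_i,\delta_i$ by the predictable indicator $\mathbb I_{\Delta_i\le M}$, and assume that $\sum_{i\le n}\delta_i\le M$.

We have $\|\mathsf B_n\|\le cM$ and $\|\mathsf a_i\|+\|\mathsf d_i\|\le ch^{-d/2}$. Moreover, $\mathsf d_i$ vanishes on $D$ unless $J_i$ occurs with $Y_i$ or $\xi_i$ in a fixed bounded neighborhood of $D$. So (18) gives
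$$\mathbb E\|\mathsf C_n\|^2+\mathbb E\sum_{i\le n}|\langle\mathsf a_i,\mathsf c_i\rangle|\le cMh^{-d}.$$
For $\phi\in L^2(D)$, the function $y\mapsto\langle K_h(y-\cdot),\phi\rangle$ has $L^2(\mathbb R^d)$ norm at most $\|\phi\|$, by Young's inequality. Using the boundedness of $f$ and (18), we get
$$\mathbb E[\langle\mathsf a_i,\phi\rangle^2|\mathcal G_{i-1}]\le c\|\phi\|^2,\qquad\mathbb E[\langle\mathsf c_i,\phi\rangle^2|\mathcal G_{i-1}]\le c\,\delta_i\|\phi\|^2.$$
By Doob's inequality, $\mathbb E\max_{k\le n}\|\mathsf A_k\|^2\le cnh^{-d}$. The off-diagonal part of $\langle\mathsf A_n,\mathsf C_n\rangle$ is the martingale $\sum_i(\langle\mathsf a_i,\mathsf C_{i-1}\rangle+\langle\mathsf c_i,\mathsf A_{i-1}\rangle)$. Its second moment is thus at most $cnMh^{-d}$.

For fixed $u$, the variable $F(u)=\langle\mathsf A_n,f_h(\cdot-u)-f_h\rangle$ is a sum of $n$ independent centered terms bounded by $c\min(1,\|u\|)$. The function $F$ is $cn$-Lipschitz. Hoeffding's inequality on $\mathcal X_n$ shows that, with probability tending to one,
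$$|F(u)|\le c\min(1,\|u\|)\sqrt{n\log n}+c/n\qquad\text{for all }\|u\|\le n^\nu.$$
Taking $u=\pi_{i-1}$ and using (14), we find $\langle\mathsf A_n,\mathsf B_n\rangle=O_{\mathbb P}(M\sqrt{n\log n})$. Altogether,
$$nh^{d/2}(I_n-\widetilde I_n)=O_{\mathbb P}\Big(nh^{d/2}\rho_n^2+h^{-d/2}\rho_n+\sqrt{\rho_n}+\rho_n\sqrt{nh^d\log n}\Big). \tag{23}$$
Since $\log n\le n\rho_n^2$, the last term is at most the first. By (8), the right-hand side is $o_{\mathbb P}(1)$.

**The independent case.** Let $\Xi(y,z)=\langle K_h(y-\cdot)-f_h,K_h(z-\cdot)-f_h\rangle$. This kernel is symmetric and degenerate. Uniformly in $y,z$,
$$\Xi(y,z)=\Xi_0(y,z)+O(1),\qquad 0\le\Xi_0(y,z):=\langle K_h(y-\cdot),K_h(z-\cdot)\rangle\le ch^{-d}\,\mathbb I_{\|y-z\|\le2sh}.$$
A change of variables gives
$$h^d\,\mathbb E\,\Xi_0^2(\xi_1,\xi_2)=\int_D\int\mathbb I_D(x-hu)\Big(\int K(t)K(t+u)f(x+ht)\,dt\Big)^2du\,dx\longrightarrow\frac{\sigma^2}2.$$
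Hence $\mathbb E\,\Xi^2\sim h^{-d}\sigma^2/2$, and also $\mathbb E\,\Xi^4=O(h^{-3d})$. The function $\Upsilon(y,z)=\mathbb E[\Xi(\xi_1,y)\Xi(\xi_1,z)]$ satisfies $|\Upsilon(y,z)|\le c+ch^{-d}\mathbb I_{\|y-z\|\le4sh}$, so $\mathbb E\Upsilon^2=O(h^{-d})$. Therefore
$$\frac{\mathbb E\Upsilon^2+n^{-1}\mathbb E\,\Xi^4}{(\mathbb E\,\Xi^2)^2}=O\Big(h^d+\frac1{nh^d}\Big)\longrightarrow0.$$
By Hall's theorem [10, Theorem 1], this condition implies that $\sum_{i<j}\Xi(\xi_i,\xi_j)$ is asymptotically normal with mean zero and variance $n^2\mathbb E\,\Xi^2/2$.

The diagonal term $n^{-1}h^{d/2}\sum_i\Xi(\xi_i,\xi_i)$ has mean $h^{-d/2}\mu_n+o(1)$ and variance $O(1/(nh^d))$. Since $n^2\widetilde I_n=\sum_{i,j}\Xi(\xi_i,\xi_j)$, the CLT follows from (23).

Under the alternative, apply (23) to the statistic centered at the true $f_h$, for which $\mathbb E\widetilde I_n=O(1/(nh^d))$. It shows that the estimator converges to $f$ in $L^2(D)$ in probability. Hence $I_n\to\int_D(f-f_0)^2>0$ and $T_n\to+\infty$ in probability. ∎

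## APPENDIX E. PROOF OF THEOREM 5

Put $\beta=1-1/\gamma$. The hypothesis on $\gamma$ reads $0<\beta<(1-\alpha d)/2$. We write $\widetilde O(n^u)$ for a quantity that is a.s. $O(n^{u+\eta})$ for every $\eta>0$.

Since $\theta=0$ in (9), we have $\Phi_0=0$, $\pi_0=0$ and, for $n\ge1$,
$$\pi_n=-\widehat\theta_n^{\,t}\Phi_n,\qquad\Phi_n=x_n^*+\pi_{n-1},\qquad S_{n-1}\widehat\theta_n=\sum_{i=1}^{n-1}\Phi_i\varepsilon_{i+1}^t.$$

Lemma 2, with $a$ close to $\gamma$, gives $V_n=\widetilde O(n^{1-2\beta})$. It also shows that $\|\pi_{i-1}\|\le1/(2\sqrt d)$ for all but $o(n)$ indices $i\le n$. For any unit vector $u$, each period contains an index $i$ with $|\langle u,x_i^*\rangle|\ge1/\sqrt d$. Hence $\liminf\lambda_{\min}(S_n)/n>0$, and $\widehat\theta_n=\widetilde O(n^{-\beta})$.

As $\|\Phi_{n+1}\|\le1+\|\widehat\theta_n\|\|\Phi_n\|$, the sequence $(\Phi_n)$ is a.s. bounded. It follows that
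$$\pi_n=\widetilde O(n^{-\beta}),\qquad S_{n-1}=\frac nd\,I_d+\widetilde O(n^{1-\beta}).$$
Applying (16) entrywise, we get $\sum_{i<n}\pi_{i-1}\varepsilon_{i+1}^t=\widetilde O(n^{1-2\beta})$. Consequently,
$$\widehat\theta_n=\frac dn\sum_{i=1}^{n-1}x_i^*\varepsilon_{i+1}^t+\widetilde O(n^{-2\beta}),\qquad \pi_n=-\frac dn\sum_{\substack{1\le i<n\\ i\equiv n\ (\mathrm{mod}\ d)}}\varepsilon_{i+1}+\widetilde O(n^{-2\beta}).$$
We sum the last relation. For $2\le j\le n$, the coefficient of $-\varepsilon_j$ in the main term of $\sum_{k<n}\pi_k$ is
$$\sum_{l\ge1,\ j-1+ld<n}\frac d{j-1+ld}=\log\frac nj+O\Big(\frac1j\Big).$$
Since $\sum_{j\le n}\|\varepsilon_j\|/j=O(\log n)$ a.s.,
$$\sum_{k<n}\pi_k=-\sum_{j=1}^n\varepsilon_j\log\frac nj+\widetilde O(n^{1-2\beta}). \tag{24}$$

Now $n(\widehat f_n(x)-\overline f_n(x))$ is the sum of a martingale and a drift term. The martingale has variance $O(H_n)=O(n^{1+\alpha d})$, so it is $o_{\mathbb P}(n^{1-\beta})$. As $f$ has bounded second derivatives, the drift equals
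$$\sum_{i\le n}\big(f_{h_i}(x-\pi_{i-1})-f_{h_i}(x)\big)=-\sum_{k<n}\langle\nabla f(x),\pi_k\rangle+O\Big(\sum_{i\le n}(h_i+\|\pi_{i-1}\|)\|\pi_{i-1}\|\Big).$$
The remainder is $\widetilde O(n^{1-\beta-\min(\alpha,\beta)})=o(n^{1-\beta})$. Together with (24), this yields
$$n^{\beta}\big(\widehat f_n(x)-\overline f_n(x)\big)=n^{-1/\gamma}\sum_{j=1}^n\langle\nabla f(x),\varepsilon_j\rangle\log\frac nj+o_{\mathbb P}(1).$$
By stability, the main term has the law of $\big(n^{-1}\sum_{j\le n}\log^\gamma(n/j)\big)^{1/\gamma}\langle\nabla f(x),\varepsilon_1\rangle$. The Riemann sum converges to $\int_0^1\log^\gamma(1/t)\,dt=\Gamma(1+\gamma)$, which completes the proof. ∎

## REFERENCES

[1] Y. Abbasi-Yadkori and C. Szepesvári, Regret bounds for the adaptive control of linear quadratic systems, *Proc. 24th Conference on Learning Theory*, (2011), pp. 1-26.

[2] K. J. Åström and B. Wittenmark, On self tuning regulators, *Automatica*, 9, (1973), pp. 185-199.

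[3] B. Bercu and B. Portier, Kernel density estimation in adaptive tracking, *Proc. 47th IEEE Conference on Decision and Control*, Cancun, (2008).

[4] B. Bercu and B. Portier, Kernel density estimation and goodness-of-fit test in adaptive tracking, *SIAM J. Control Optim.*, 47, (2008).

[5] P. Bickel and M. Rosenblatt, On some global measures of the deviations of density function estimates, *Ann. Statist.*, 1, (1973), pp. 1071-1095.

[6] E. Giné and A. Guillou, Rates of strong uniform consistency for multivariate kernel density estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, 38, (2002), pp. 907-921.

[7] L. Guo, Convergence and logarithm laws of self-tuning regulators, *Automatica*, 31, (1995), pp. 435-450.

[8] L. Guo and H. F. Chen, The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers, *IEEE Trans. Automat. Control*, 36, (1991), pp. 802-812.

[9] P. Hall, Laws of the iterated logarithm for nonparametric density estimators, *Z. Wahrsch. Verw. Gebiete*, 56, (1981), pp. 47-61.

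[10] P. Hall, Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.*, 14, (1984), pp. 1-16.

[11] P. Hall and C. C. Heyde, Martingale Limit Theory and Its Application, *Academic Press*, New York, 1980.

[12] N. Hilgert and B. Portier, Strong uniform consistency and asymptotic normality of a kernel based error density estimator in functional autoregressive models, *Stat. Inference Stoch. Process.*, 15, (2012), arXiv:0905.2327.

[13] K. Joag-Dev and F. Proschan, Negative association of random variables with applications, *Ann. Statist.*, 11, (1983), pp. 286-295.

[14] A. Lagnoux, T. M. N. Nguyen and F. Proïa, On the Bickel–Rosenblatt test of goodness-of-fit for the residuals of autoregressive processes, *ESAIM Probab. Stat.*, 23, (2019), pp. 464-491.

[15] T. L. Lai and C. Z. Wei, Extended least squares and their applications to adaptive control and prediction in linear systems, *IEEE Trans. Automat. Control*, 31, (1986), pp. 898-906.

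[16] T. Lindvall, Lectures on the Coupling Method, *Wiley*, New York, 1992.

[17] Z. Liu, Control and identification in least-squares self-tuning regulation with unknown input gain, arXiv:2609.11831, (2026).

[18] A. Mokkadem, M. Pelletier and Y. Slaoui, The stochastic approximation method for the estimation of a multivariate probability density, *J. Statist. Plann. Inference*, 139, (2009), pp. 2459-2478.

[19] M. H. Neumann, Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations, *Ann. Statist.*, 26, (1998), pp. 2014-2048.

[20] C. J. Stone, Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives, in Recent Advances in Statistics, *Academic Press*, New York, 1983, pp. 393-406.

[21] W. F. Stout, Almost Sure Convergence, *Academic Press*, New York, 1974.

[22] E. J. Wegman and H. I. Davies, Remarks on some recursive estimators of a probability density, *Ann. Statist.*, 7, (1979), pp. 316-327.
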